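# The Limiting Norm of the Direct Fourier Filter for the Boundary-damped Wave Equation by Finite Differences and Finite Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct Fourier filtering of a closed-loop model deletes the high-frequency terms from an expansion in non-orthogonal eigenvectors, so it can increase the energy. We determine by how much, for Finite Differences and linear Finite Elements on uniform meshes applied to the one-dimensional boundary-damped wave equation. For a fixed normalized gain $0<\xi\le1$ and a fixed filtering parameter $0<\Gamma<1$, the norm of the filter tends to $(\rho+\rho^{-1})/2$ as the mesh is refined. Here $\rho$ is the modulus of the discrete reflection coefficient at the cutoff frequency. The limit is finite except for Finite Elements with $\Gamma=1-\xi^2$. In that case the norm is asymptotic to a constant times $N/\log N$ on a mesh with $N$ interior nodes, and we identify the constant. Consequently, the filtered solutions converge for all finite-energy data if and only if this case is avoided. In the exceptional case, generic finite-energy data give unbounded energies, and the worst-case filtering error on the domain of the generator has exact order $1/\log N$.

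## 1. Introduction

Consider a string of unit length and unit wave speed, fixed at one end and damped by velocity feedback at the other:

$$
\begin{cases}
\ddot v-v_{xx}=0, & (x,t)\in(0,1)\times\mathbb R^+,\\
v(0,t)=0,\quad v_x(1,t)=-\xi\dot v(1,t), & t\in\mathbb R^+.
\end{cases}\tag{1}
$$

A general length and a general speed $c$ reduce to (1) by a scaling that replaces $\xi$ with $\xi/c$. Throughout, $0<\xi\le1$. The state $y=(v,\dot v)$ belongs to $X=H^1_L(0,1)\times L^2(0,1)$, where $H^1_L=\{v\in H^1:v(0)=0\}$. Its energy is

$$E=\tfrac12\|y\|^2=\tfrac12\int_0^1\left(|v_x|^2+|\dot v|^2\right)dx .$$

The system reads $\dot y=\mathcal Ay$, where $\mathcal A$ generates an exponentially stable contraction semigroup. For $\xi<1$ the eigenfunctions of $\mathcal A$ form a Riesz basis, which is not orthogonal. For $\xi=1$ the spectrum is empty; see [3, 5].

Standard Finite Differences (FD) and Finite Elements (FEM) do not preserve exponential stability uniformly in the mesh size $h$ [2, 13]. Infante and Zuazua [9] recovered uniform observability of the undamped models by discarding the high frequencies, and this filter was applied to stabilization in [6]. Other remedies add numerical dissipation [4, 16] or use schemes that need no filtering; see [1] for a recent classification of uniformly observable schemes. The filters in [6, 9] use the undamped eigenvectors, so they are orthogonal projections.

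Özer and Emran [12] proposed filtering the closed-loop model itself. They retain the eigenvalues $\lambda$ of the damped matrix $\mathcal A_h$ that satisfy

$$h^2|\lambda|^2\le4\Gamma\quad\text{(FD)},\qquad h^2|\lambda|^2\le12\Gamma\quad\text{(FEM)},\qquad 0<\Gamma<1,\tag{2}$$

and give the decay rate $(1-\Gamma)/4$ at the gain $\xi=1$. Their estimate compares the energy at time $t$ with the energy of an initial state that has already been filtered. However, deleting the other modes from a given state is now an oblique projection $P_h$, which can multiply the energy by as much as $\|P_h\|^2$. How large is this factor, and do the filtered solutions converge to those of (1)? We have not found these questions treated in the literature.

In this paper, it is proved that for fixed $\xi$ and $\Gamma$,

$$
\lim_{h\to0}\|P_h^{FD}\|=\frac{1+\xi^2}{\sqrt{(1-\xi^2)^2+4\xi^2\Gamma}},\qquad
\lim_{h\to0}\|P_h^{FEM}\|=\frac{1-\Gamma+\xi^2}{|1-\Gamma-\xi^2|}\tag{3}
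$$

(Theorem 1). We call FEM with $\Gamma=1-\xi^2$ the *matched case*, since the damper then absorbs waves at the cutoff frequency without reflection. Theorem 2 gives the exact asymptotics of the blow-up in this case and the time for which it persists. Theorem 3 settles convergence for finite-energy data.

The proofs use the characteristic function of $\mathcal A_h$ and Sarason's interpolation theorem [15]. Characteristic functions were used by Naboko [11] and Rybkin [14] to study the boundedness and the norms of spectral projections on the absolutely continuous spectrum of a fixed operator. Here the spectrum is discrete, and the individual eigenvalues next to the cutoff must be controlled with a sharp constant as $h\to0$. Reflection coefficients of discrete boundary conditions are also classical; see [8]. The main new steps are the explicit extremal functions of Lemma 4 and their transfer to a finite mesh in Lemma 5. No estimate from [12] is used.

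## 2. Semi-discretizations of (1) and Their Characteristic Functions

### 2.1. Finite Differences and Finite Elements with $\xi>0$

Let $n=N+1$, $h=1/n$, $x_j=jh$ and $\vec v=(v_1,\dots,v_n)^T$. Both models have the form

$$M_h\ddot{\vec v}+K_h\vec v+\xi\dot v_n\mathbf e_n=0,\qquad \mathbf e_n=(0,\dots,0,1)^T.\tag{4}$$

The stiffness matrix is $K_h=h^{-1}\operatorname{tridiag}(-1,2,-1)$, with its last diagonal entry replaced by $h^{-1}$. For FD, $M_h=hI$. For FEM, $M_h=\frac h6\operatorname{tridiag}(1,4,1)$, with its last diagonal entry replaced by $h/3$. These are the schemes (38) and (52) of [12], with a sign misprint in the latter corrected.

Write (4) as $\dot y=\mathcal A_hy$ for $y=(\vec v,\dot{\vec v})\in X_h=\mathbb C^{2n}$. All operator norms refer to

$$\|y\|^2=2E_h=\vec v^{\,*}K_h\vec v+\dot{\vec v}^{\,*}M_h\dot{\vec v}.$$

Along solutions, $\dot E_h=-\xi|\dot v_n|^2$. Every eigenvalue has negative real part. Indeed, $0$ is not an eigenvalue, and a nonzero imaginary eigenvalue would force $v_n=0$ and then $\vec v=0$ by the tridiagonal recurrence.

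The *filter* $P_h$ is the Riesz spectral projection of $\mathcal A_h$ for the eigenvalues (2). To treat both models together, put

$$(\nu,m)=(1,1)\ \text{ for FD},\qquad(\nu,m)=(\sqrt3,0)\ \text{ for FEM},$$

and set $a=\sqrt\Gamma$ and $T=-\frac h{2\nu}\mathcal A_h$. The eigenvalues $s_1,\dots,s_{2n}$ of $T$ lie in $\mathbb C_+=\{\operatorname{Re}s>0\}$, and $P_h$ retains those with $|s_j|\le a$. Since $M_h\ge\frac h6I$,

$$\sum_j\operatorname{Re}s_j=\operatorname{tr}T=\frac{h\xi}{2\nu}(M_h^{-1})_{nn}\le3.\tag{5}$$

From now on, $c$ and $C$ denote positive constants independent of $n$, and $n$ is large.

### 2.2. The characteristic function

Define the Blaschke product

$$B(s)=\frac{\det(s-T)}{\det(s+T)}=\prod_j\frac{s-s_j}{s+\bar s_j}.$$

For real $x$ it satisfies $|B(ix)|=1$ and

$$|B'(ix)|=\sum_jp_j(x),\qquad p_j(x)=\frac{2\operatorname{Re}s_j}{|ix-s_j|^2}.\tag{6}$$

Let $\overline{\mathbb C}_+$ be the closed half-plane including $\infty$, and let $J=i[-1,1]$. With $Z=\sqrt{1+s^2}$ and $\operatorname{Re}Z>0$ in $\mathbb C_+$, define

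$$
\zeta=\frac{Z-\nu s}{Z+\nu s},\quad
r=\frac{Z+ms-\xi}{Z+ms+\xi},\quad
\tilde r=\frac{Z-ms-\xi}{Z-ms+\xi},\quad
q_n=\frac{Z-ms+\xi}{Z+ms+\xi}\,\zeta^{2n}.
$$

The function $r$ is the reflection coefficient of the damper, and $q_n$ describes a round trip through the mesh. Put $Z_0=\sqrt{1-\Gamma}$ and $\rho=|r(ia)|$. Then

$$\rho^2=\frac{1+\xi^2-2\xi Z_0}{1+\xi^2+2\xi Z_0}\quad\text{(FD)},\qquad\rho=\frac{|Z_0-\xi|}{Z_0+\xi}\quad\text{(FEM)}.\tag{7}$$

Thus $\rho<1$, and $\rho=0$ exactly in the matched case.

Fix a thin half-annulus $\mathcal R=\{s\in\overline{\mathbb C}_+:\,||s|-a|\le\delta_0\}$. Let $C_R\subset\mathcal R$ be the semicircle $|s|=R$. Its upper half is parametrized by arc length:

$$s=iRe^{-iu/R}=iR+u+O(u^2),\qquad0\le u\le\pi R/2 .$$

On this arc $\operatorname{Re}s\ge2u/\pi$. The functions above commute with complex conjugation, so estimates on the lower half follow by symmetry.

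**Lemma 1.** *The following statements hold.*

1. *The functions $r,\tilde r,q_n$ are holomorphic in $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+$. On $J$ we have $|q_n|=1$ and $\tilde r=\bar r$. Moreover, $q_n\to0$ uniformly on compact subsets of $\overline{\mathbb C}_+\setminus J$, and $\sup|q_n|\to1$.*

2. *The characteristic function is*
$$B=\frac{r+q_n}{1+\tilde rq_n}.\tag{8}$$

3. *Near $\pm ia$,*
$$q_n'=-(n\gamma+O(1))q_n,\qquad\gamma(s)=\frac{4\nu}{Z(Z^2-\nu^2s^2)},\qquad\gamma_0:=\gamma(\pm ia)>0.\tag{9}$$
*On $\mathcal R$ we have $|q_n|\le Ce^{-cn\operatorname{Re}s}$. On $C_R$, uniformly in $R$,*
$$q_n(s)=q_n(iR)\,e^{-n\gamma(iR)u}(1+o(1)),\qquad0\le u\le n^{-2/3}.\tag{10}$$

**Proof.** Since $(Z-s)(Z+s)=1$, both $Z\pm s$ have nonnegative real part. Also $\operatorname{Re}(s/Z)>0$ off $J$, while $Z$ is real on $J$. Hence $|\zeta|<1$ off $J$ and $|\zeta|=1$ on $J$. This gives the first statement.

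Let $\lambda=2\nu s/h$. The matrix $h(\lambda^2M_h+K_h)$ has off-diagonal entries $-(Z^2-\nu^2s^2)$. Its diagonal entries are $2(Z^2+\nu^2s^2)$, except for the last, which is $Z^2+\nu^2s^2+2m\nu s^2$. Substituting $v_j=\zeta^{-j}-\zeta^j$ gives

$$(\lambda^2M_h+K_h)\vec v=\lambda Yv_n\mathbf e_n,\qquad Y=Z\,\frac{1+\zeta^{2n}}{1-\zeta^{2n}}+ms.$$

The determinant formula for a rank-one perturbation now yields

$$B=\frac{\det(\lambda^2M_h+K_h-\xi\lambda\mathbf e_n\mathbf e_n^T)}{\det(\lambda^2M_h+K_h+\xi\lambda\mathbf e_n\mathbf e_n^T)}=\frac{Y-\xi}{Y+\xi},$$

which is (8).

Finally, $-2\zeta'/\zeta=\gamma$, which proves (9). Integration along the arc gives (10), because $nu^2\to0$. The function $\log|\zeta|$ vanishes on $\mathcal R\cap J$, has inward derivative $-\gamma/2<0$ there, and is negative on the rest of $\mathcal R$. The exponential bound follows. $\square$

Let $\mathcal H^p$ be the Hardy spaces of $\mathbb C_+$, normed with the measure $dx/2\pi$ on the imaginary axis. We use their standard properties [7]. In particular, $F\in\mathcal H^1$ satisfies

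$$|F(s)|\le\frac{\|F\|_1}{2\operatorname{Re}s},\qquad\int_{C_R}|F|\,|ds|\le C\|F\|_1.\tag{11}$$

The second bound holds because arc length on $C_R$ is a Carleson measure. A *test function* is a rational $F\in\mathcal H^1$ with $\|F\|_1=1$.

**Lemma 2.** *If $f$ is holomorphic near the spectrum of $T$, then*

$$\|f(T)\|=\min_g\|g\|_\infty=\sup_F\Big|\sum\operatorname{Res}\frac{fF}B\Big|.\tag{12}$$

*The minimum is over all $g\in\mathcal H^\infty$ that agree with $f$ at the zeros of $B$, counting multiplicity. The supremum is over test functions, and the sum is over the distinct zeros of $B$.*

**Proof.** The energy identity gives $T+T^*=bb^*$ for some $b\in X_h$. Hence

$$\int_0^\infty|b^*e^{-tT^*}y|^2dt=\|y\|^2.$$

By Plancherel's theorem, $y\mapsto b^*(s+T^*)^{-1}y$ is an isometry into the space of strictly proper rational functions with denominator $\prod(s+\bar s_j)$. This space is $\mathcal H^2\ominus B\mathcal H^2$, and the isometry is onto by dimension. It carries $e^{-tT^*}$ to the adjoint of multiplication by $e^{-ts}$. Therefore $g(T)$ is unitarily equivalent to the compression of multiplication by $g$ to this space.

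Sarason's theorem [15] states that the norm of this compression is $\min_{k\in\mathcal H^\infty}\|g+Bk\|_\infty$. By $\mathcal H^1$ duality and the density of rational functions, this number equals

$$\sup_F\Big|\frac1{2\pi}\int_{\mathbb R}(gF/B)(ix)\,dx\Big|.$$

The residue theorem completes the proof. $\square$

## 3. The Norm of the Filter as $h\to0$

It is convenient to work with $S_h=2P_h-I$. A projection $P\ne0,I$ has the orthogonal block form $\begin{pmatrix}I&W\\0&0\end{pmatrix}$. A singular value decomposition of $W$ gives

$$\|P\|=\|I-P\|=\tfrac12\left(\|2P-I\|+\|2P-I\|^{-1}\right).\tag{13}$$

Define

$$\Omega_+=\{s\in\mathbb C_+:|s|<a\},\qquad\Omega_-=\{s\in\mathbb C_+:|s|>a\}.$$

Factor $B=B_+B_-$, where the Blaschke product $B_+$ carries the retained zeros and $B_-$ the discarded ones. Let $d(z,z')=|z-z'|/|1-\bar zz'|$ be the pseudo-hyperbolic distance.

### 3.1. The lower bound

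The lower bound rests on a classical fact: the harmonic conjugate of a function with a jump is unbounded.

**Lemma 3.** *If $\rho>0$, then $\liminf_{h\to0}\|S_h\|\ge1/\rho$.*

**Proof.** Otherwise there is $w\in(\rho,1)$ with $\|wS_h\|\le1$ along a subsequence. By Lemma 2, there are $g_n\in\mathcal H^\infty$ with $\|g_n\|_\infty\le1$ such that $B_\pm$ divides $g_n\mp w$. The Schwarz lemma gives

$$d(g_n,\pm w)\le|B_\pm|=|B|/|B_\mp|.$$

For $s\in\Omega_\pm$, summing over the zeros of $B_\mp$ and using (5), we obtain

$$1-|B_\mp(s)|^2\le\sum\frac{4\operatorname{Re}s\,\operatorname{Re}s_j}{|s+\bar s_j|^2}\le\frac{12\operatorname{Re}s}{(|s|-a)^2}.$$

By Lemma 1, $B\to r$ in $\mathbb C_+$. A locally uniform limit $g$ of a further subsequence therefore satisfies

$$d(g(s),\pm w)^2\left(1-\frac{12\operatorname{Re}s}{(|s|-a)^2}\right)\le|r(s)|^2,\qquad s\in\Omega_\pm.$$

Its boundary values obey $d(g(ix),w)\le|r(ix)|$ for almost all $|x|<a$, and $d(g(ix),-w)\le|r(ix)|$ for almost all $|x|>a$.

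Near $x=a$ we have $|r(ix)|\le\rho'$ for some $\rho'<w$. Put $\kappa=(w-\rho')/(1-w\rho')>0$. Then $\operatorname{Re}g(ix)\ge\kappa$ just below $a$, and $\operatorname{Re}g(ix)\le-\kappa$ just above $a$. The conjugate Poisson formula gives

$$|\operatorname{Im}g(u+ia)|\ge\frac{2\kappa}\pi\log\frac1u-C\qquad\text{as }u\downarrow0.$$

This contradicts $|g|\le1$. $\square$

### 3.2. The upper bound

Lemma 3 uses $r$ only near the cutoff. Elsewhere $|r|$ may be smaller than $\rho$, and it may vanish. The next lemma shows that the boundary inequalities above can nevertheless be solved on all of $J$ with $w=\rho$.

**Lemma 4.** *Assume $\rho>0$. Let $\psi=(Z-Z_0)/(Z+Z_0)$, and put*

$$\phi=\sqrt\psi\quad\text{(FD)},\qquad\phi=\psi\quad\text{(FEM)}.$$

*Then $\phi$ is holomorphic in $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+$, with $|\phi|\le1$ and $\phi(\pm ia)=0$. The function $(\phi\mp\rho)/r$ is holomorphic in $\Omega_\pm$ and continuous on $\overline\Omega_\pm$. There are signs $\epsilon_+,\epsilon_-$ such that*

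$$\bar\phi=\epsilon_\pm\phi,\qquad d(\phi,\pm\rho)\le|r|\qquad\text{on }J\cap\overline\Omega_\pm.\tag{14}$$

**Proof.** We have $|\psi|\le1$. Also $\psi\ge0$ on $J\cap\overline\Omega_+$ and $\psi\le0$ on $J\cap\overline\Omega_-$. In $\mathbb C_+$ the function $Z$ omits $[0,1]$, so $\psi$ omits $[-1,0]$ and its principal square root is holomorphic. This root extends continuously to the boundary, because $\operatorname{Im}\psi$ has a fixed sign in each quadrant. The first identity in (14) holds with $\epsilon_\pm=\pm1$ for FD and $\epsilon_\pm=1$ for FEM.

In both cases $\pm\operatorname{Re}\phi\ge0$ on $J\cap\overline\Omega_\pm$. There, $d(\phi,\pm\rho)$ is the smaller of $d(\phi,\rho)$ and $d(\phi,-\rho)$. It suffices to show that one of these two numbers is at most $|r|$.

*Finite Differences.* Put $k=(1+\xi^2)/(2\xi)$. On $J$,

$$|r|^2=\frac{k-Z}{k+Z}=\frac{\rho^2-\phi^2}{1-\rho^2\phi^2}=d(\phi,\rho)\,d(\phi,-\rho),$$

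which proves (14). Since $|Z+s|\ge1$, the function $r$ vanishes only if $\xi=1$ and $s=0$. This zero is simple. In that case $\phi$ is holomorphic near $0$ and $\phi(0)=\rho$, so $(\phi-\rho)/r$ is continuous there.

*Finite Elements.* Put $r_0=(Z_0-\xi)/(Z_0+\xi)$, so that $|r_0|=\rho$. Then

$$r=\frac{\phi+r_0}{1+r_0\phi}.$$

Hence $|r|=d(\phi,-r_0)$, which proves (14). The zeros of $r$ are $\pm i\sqrt{1-\xi^2}$. They have modulus less than $a$ if $r_0=-\rho$, and greater than $a$ if $r_0=\rho$. In the closed region that contains them, the quotient in question is $1+r_0\phi$. $\square$

**Lemma 5.** *If $\rho>0$, then $\limsup_{h\to0}\|S_h\|\le1/\rho$.*

**Proof.** Fix $0<\theta<1$, and put $\varphi=\theta\phi$ and $w=\theta\rho$. Let $\sigma_j=1$ for the retained zeros and $\sigma_j=-1$ for the others. By Lemma 2, it suffices to prove, uniformly over test functions $F$, that

$$\Big|\sum w\sigma_j\operatorname{Res}_{s_j}\frac FB\Big|\le1+o(1),\tag{15}$$

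and then to let $\theta\to1$. Take $\mathcal R$ so thin that $r$ has no zeros in it.

*Step 1: interpolants on each side of the cutoff.* On $\overline\Omega_\pm$ define

$$\eta_\pm=\frac{\varphi\mp w}{r\,(1\mp w\epsilon_\pm\varphi)},\qquad g_\pm=\frac{\varphi+\eta_\pm q_n}{1+\epsilon_\pm\varphi\,\eta_\pm q_n}.$$

By Lemma 4, $\eta_\pm$ is continuous and independent of $n$. The Schwarz–Pick inequality gives $d(\theta\phi,\pm\theta\rho)\le d(\phi,\pm\rho)$. Hence (14) implies $|\eta_\pm|\le1$ on $J\cap\overline\Omega_\pm$.

Consider any sequence of points of $\overline\Omega_\pm$ tending to a point $s_*$ as $n\to\infty$. If $s_*\notin J$, then $\eta_\pm q_n\to0$ along it. If $s_*\in J$, every limit $z$ of $\eta_\pm q_n$ satisfies $|z|\le1$. The corresponding limit of $g_\pm$ is then

$$\frac{\varphi(s_*)+z}{1+\overline{\varphi(s_*)}\,z},$$

which lies in the closed unit disc. By compactness, the denominator of $g_\pm$ has modulus at least $(1-\theta)/2$ for large $n$, and

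$$|g_\pm|\le1+o(1),\qquad|g_\pm-\varphi|\le C|q_n|\qquad\text{on }\overline\Omega_\pm.\tag{16}$$

Moreover, by (8),

$$\frac{g_\pm\mp w}B=\frac{\eta_\pm(1\mp w\epsilon_\pm\varphi)(1+\tilde rq_n)}{1+\epsilon_\pm\varphi\,\eta_\pm q_n}\quad\text{is holomorphic in }\Omega_\pm.\tag{17}$$

*Step 2: two contours adapted to $F$.* Call a radius $R$ *good* if $\operatorname{Re}(q_n/r)(iR)\ge0$. For such $R$, (10) gives $\operatorname{Re}(1+q_n/r)\ge1-o(1)$ when $u\le n^{-2/3}$. For larger $u$ we have $q_n=o(1)$. Thus $|B|\ge c$ on $C_R$.

By (9), the argument of $(q_n/r)(iR)$ has derivative $-n\gamma(iR)+O(1)$ in $R$. With $\delta=n^{-1/8}$, good radii therefore fill at least a third of every interval of length $\delta^2/2$ near $a$.

Let $d\omega=|F(ix)|\,dx/2\pi$, which is a probability measure. One of the disjoint sets

$$U_k=\{x:\ k\delta^2\le||x|-a|<(k+1)\delta^2\},\qquad1\le k\le1/\delta,$$

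has $\omega(U_k)\le2\delta$. Fix this $k$.

The integral of $|F|$ over each vertical line is at most $2\pi$. By Lemma 1, the area integral of $|q_nF|$ over $\mathcal R$ is therefore at most $C/n$. Hence there are good radii $R_1<a<R_2$ with

$$k\delta^2\le|R_l-a|\le(k+\tfrac12)\delta^2,\qquad\int_{C_{R_l}}|q_nF|\,|ds|\le\frac C{n\delta^2},\qquad l=1,2.\tag{18}$$

Let $G$ equal $g_+$ for $|s|<R_1$, $\varphi$ for $R_1<|s|<R_2$, and $g_-$ for $|s|>R_2$. Let $\mathcal W=\{j:R_1<|s_j|<R_2\}$. By (17), the sum in (15) equals $\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\sum\operatorname{Res}\frac{GF}B,\qquad\Sigma_2=\sum_{j\in\mathcal W}\operatorname{Res}_{s_j}\frac{(w\sigma_j-\varphi)F}B.$$

Apply the residue theorem to $GF/B$ in each of the three regions. The jumps of $G$ across the two semicircles contribute $o(1)$, by (16) and (18). On the imaginary axis, $|G|\le1+o(1)$. For $R_1<|x|<R_2$ we even have $G(ix)=o(1)$, since $\varphi(\pm ia)=0$. Thus

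$$|\Sigma_1|\le\omega\big(\{||x|-a|\ge k\delta^2\}\big)+o(1).\tag{19}$$

*Step 3: the eigenvalues between the contours.* For $j\in\mathcal W$, (8) gives $|q_n(s_j)|=|r(s_j)|\ge c$. Hence $\operatorname{Re}s_j=O(1/n)$, and $s_j$ is within $O(\delta)$ of $ia$ or $-ia$. Near these points, (8) and (9) give

$$\Delta:=(1+\tilde rq_n)^2B'=-n\gamma q_n(1-r\tilde r)+O(1).$$

Put $\Delta_0=n\gamma_0(1-\rho^2)$ and $V=\{x:||x|-a|<(k+1)\delta^2\}$. Then

$$|\Delta(s_j)|=\rho\Delta_0(1+o(1))\quad(j\in\mathcal W),\qquad|\Delta(ix)|=\Delta_0(1+o(1))\quad(x\in V).$$

In particular, these zeros of $B$ are simple. The Poisson formula for $(1+\tilde rq_n)^2F\in\mathcal H^1$ yields

$$\sum_{j\in\mathcal W}\frac{|F(s_j)|}{|B'(s_j)|}\le\frac{1+o(1)}{\rho\Delta_0}\int_{\mathbb R}|1+(\tilde rq_n)(ix)|^2\sum_{j\in\mathcal W}p_j(x)\,d\omega(x).$$

On $V$, the integrand is at most $|\Delta(ix)|$ by (6). Off $V$, we have $|ix-s_j|\ge\delta^2/2$ for $j\in\mathcal W$, so (5) bounds the integrand by $C\delta^{-4}=o(n)$. Since $|w\sigma_j-\varphi(s_j)|\le\rho+o(1)$, we obtain

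$$|\Sigma_2|\le\omega(V)+o(1).\tag{20}$$

The sets in (19) and (20) overlap exactly in $U_k$. Therefore $|\Sigma_1|+|\Sigma_2|\le1+2\delta+o(1)$. None of the error bounds depends on $F$, so (15) follows. $\square$

We can now state the first main result.

**Theorem 1.** *Fix $0<\xi\le1$ and $0<\Gamma<1$. For FD, and for FEM with $\Gamma\ne1-\xi^2$,*

$$\lim_{h\to0}\|2P_h-I\|=\frac1\rho,\qquad\lim_{h\to0}\|P_h\|=\frac12\Big(\rho+\frac1\rho\Big),$$

*where $\rho$ is given by (7). Explicitly, (3) holds.*

**Proof.** The first limit follows from Lemmas 3 and 5. It exceeds $1$, so $P_h\ne0,I$ for small $h$. Now apply (13) and substitute (7). $\square$

The limits (3) are unbounded as functions of $\Gamma$ for FEM with any $0<\xi\le1$, and for FD with $\xi=1$. In these cases the matrices $\mathcal A_h$ have no eigenvector bases with condition numbers bounded in $h$. Even the boundedness of $P_h$ could therefore not have been deduced from a uniform Riesz basis of eigenvectors.

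## 4. Lack of Uniform Boundedness for Finite Elements with $\Gamma=1-\xi^2$

This section concerns the matched case, so $0<\xi<1$ and $r(ia)=0$. Direct computation gives

$$r'(ia)=i\beta,\qquad\beta=\frac a{2\xi^2},\qquad\gamma_0=\frac{4\sqrt3}{\xi(1+2\Gamma)}.$$

Put

$$u_n=\frac{\log n}{n\gamma_0},\qquad\ell_n(u)=\beta u+e^{-n\gamma_0u}.$$

For $u\le u_n/2$ we have $\ell_n(u)\ge n^{-1/2}$. It follows that $\ell_n(u)\ge cu_n$ for all $u\ge0$.

**Lemma 6.** *There is a radius $R=a+O(1/n)$ such that the retained $s_j$ are exactly those with $|s_j|<R$, and such that on the upper half of $C_R$,*

$$B=i\,\ell_n(u)(1+o(1))\quad(u\le n^{-2/3}),\qquad|B|\ge cu\quad(u\ge n^{-2/3}).\tag{21}$$

**Proof.** Consider any $R=a+O(1/n)$. For $u\ge n^{-2/3}$ we have $|r|\ge cu$ and $|q_n|\le Ce^{-cn^{1/3}}$. This gives the second estimate. For $u\le n^{-2/3}$,

$$r=i\beta u+O(1/n),\qquad1+\tilde rq_n=1+o(1).$$

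Since $1/n=o(\ell_n(u))$, (8) and (10) give the first estimate whenever $q_n(iR)=i$. At $u=n^{-2/3}$ it holds without this condition.

By (9), consecutive solutions $R'\le a<R''$ of $q_n(iR)=i$ are $O(1/n)$ apart. Consider the curvilinear rectangle $R'\le R\le R''$, $0\le u\le n^{-2/3}$. On three of its sides, $\arg B=\pi/2+o(1)$. On the side in the imaginary axis, $B=q_n(1+o(1))$ makes one turn. By the argument principle, the rectangle contains exactly one zero of $B$.

Thus exactly one conjugate pair of zeros lies between $C_{R'}$ and $C_{R''}$. Take $R=R''$ if this pair is retained, and $R=R'$ otherwise. $\square$

**Lemma 7.** *Let $\mu$ be the norm of the integral operator on $L^2(0,1)$ with kernel $\sqrt{xx'}/(x+x')$. Then $0.429<\mu<0.440$, and*

$$\mu=\sup\Big\{\Big|\int_1^\infty G(x)\frac{dx}x\Big|:\ G\in\mathcal H^1,\ \|G\|_1\le1\Big\}.$$

**Proof.** Every $G$ in the unit ball of $\mathcal H^1$ is a product of two functions in the unit ball of $\mathcal H^2$. Hence the supremum is at most the squared norm of the restriction map $\mathcal H^2\to L^2((1,\infty),dx/x)$. The choice $G(z)=f(z)\overline{f(\bar z)}$ gives equality.

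The reproducing kernel of $\mathcal H^2$ is $1/(z+\bar z')$. So this squared norm is the norm of the operator with kernel $1/(x+x')$ on $L^2((1,\infty),dx/x)$. The unitary map $f(x)\mapsto x^{-1/2}f(1/x)$ onto $L^2(0,1)$ turns it into the stated operator.

Testing on the constant function and computing the Hilbert–Schmidt norm give

$$2-\frac\pi2\le\mu\le\sqrt{\log2-\tfrac12}.\qquad\square$$

**Theorem 2.** *Consider FEM with $0<\xi<1$ and $\Gamma=1-\xi^2$. As $N\to\infty$,*

$$\|P_h\|\sim\frac{4\sqrt3\,\mu\,\xi}{\pi\sqrt\Gamma\,(1+2\Gamma)}\,\frac N{\log N}.\tag{22}$$

*Let $t_*=2/(\xi(1+2\Gamma))$. For each fixed $t\in[0,t_*)$,*

$$\|e^{t\mathcal A_h}P_h\|=N^{1-t/t_*+o(1)}.\tag{23}$$

*For $t\ge t_*$, this norm is bounded uniformly in $h$ and $t$.*

The time $t_*$ is the round-trip time at the discrete group velocity of the cutoff frequency.

**Proof.** Put $\tau=t/t_*$, so that $e^{t\mathcal A_h}=e^{-n\gamma_0\tau T}$. Take $R$ from Lemma 6, and apply the residue theorem to (12) on the half-disc $|s|<R$. The segment in the imaginary axis contributes at most $1$. Thus

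$$\|e^{t\mathcal A_h}P_h\|=\sup_F\frac1{2\pi}\Big|\int_{C_R}e^{-n\gamma_0\tau s}\,\frac FB\,ds\Big|+O(1).\tag{24}$$

*The case $t=0$.* Let $F_n$ be any sequence of test functions. By (11), along a subsequence the functions $u_nF_n(\pm iR+u_nz)$ converge locally uniformly in $\mathbb C_+$ to limits $G^\pm(z)$. Fatou's lemma on vertical lines gives

$$\|G^+\|_1+\|G^-\|_1\le1.$$

Consider $u_n\int(F_n/B)\,ds$ over the upper half of $C_R$, and substitute $u=u_nx$. By (11) and (21), the part $x\le1/2$ contributes $O(u_n\sqrt n)=o(1)$. For $x\ge1/2$, both $|u_nF_n|$ and $|u_n/B|$ are at most $C/x$. Moreover,

$$\frac{u_n}{\ell_n(u_nx)}=\frac1{\beta x+n^{-x}/u_n}\longrightarrow\begin{cases}0,&x<1,\\ 1/(\beta x),&x>1.\end{cases}$$

By dominated convergence, the upper half contributes $(i\beta)^{-1}\int_1^\infty G^+(x)\,dx/x$ in the limit. Up to sign, the lower half contributes the same expression with $G^-$. Lemma 7 gives

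$$\limsup_{n\to\infty}u_n\|P_h\|\le\frac\mu{2\pi\beta}.$$

For the reverse inequality, fix a test function $G$ and take $F_n(s)=u_n^{-1}G((s-iR)/u_n)$. Then $G^+=G$ and $G^-=0$. Taking the supremum over $G$ shows that $u_n\|P_h\|\to\mu/(2\pi\beta)$, which is (22). This also gives (23) at $t=0$.

*The case $t>0$.* In (24), the parts of $C_R$ with $u\ge n^{-2/3}$ contribute $o(1)$. On the remaining parts,

$$\Big|\frac{e^{-n\gamma_0\tau s}}B\Big|\le C\,\frac{e^{-n\gamma_0\tau u}}{\ell_n(u)}\le C\ell_n(u)^{\tau-1}.$$

By (11), $\|e^{t\mathcal A_h}P_h\|\le Cn^{1-\tau}$ for $0<\tau\le1$. The claim for $t\ge t_*$ follows, since the semigroup is contractive.

For $0<\tau<1$, take the test function $F(s)=2u_n(s-iR+u_n)^{-2}$. On the lower half of $C_R$ we have $|F|\le Cu_n$ and $|B|\ge cu_n$, so this half contributes $O(1)$. On the upper half with $u\le n^{-2/3}$, the integrand has constant argument up to $o(1)$. The modulus of its integral is therefore at least

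$$c\int_{u_n}^{u_n+1/n}\frac{u_n\,e^{-n\gamma_0\tau u}}{(u+u_n)^2\,\ell_n(u)}\,du\ge\frac{c\,n^{1-\tau}}{\log^2n}.$$

This proves (23). $\square$

## 5. Convergence and Divergence of the Filtered Solutions

Embed $X_h$ isometrically in $X$ as follows. Displacements are continuous piecewise linear functions. Velocities are continuous piecewise linear functions for FEM. For FD, they take the constant value $\dot v_j$ on $(x_{j-1},x_j)$. Let $\Pi_h:X\to X_h$ be the orthogonal projection.

The domain of the generator is

$$D(\mathcal A)=\{(y_1,y_2)\in(H^2\cap H^1_L)\times H^1_L:\ y_1'(1)=-\xi y_2(1)\},$$

with norm $\|\mathcal Ay\|$. For $0\le\alpha\le1$, let $X^\alpha=[X,D(\mathcal A)]_\alpha$ be the complex interpolation space. For $y\in X$, the unfiltered and filtered solutions are

$$y_h(t)=e^{t\mathcal A_h}\Pi_hy,\qquad y_h^\Gamma(t)=e^{t\mathcal A_h}P_h\Pi_hy.$$

**Lemma 8.** *For both models, including the matched case, the following statements hold.*

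1. $\|\mathcal A_h^{-1}\Pi_h-\mathcal A^{-1}\|\le Ch$.
2. *Each $z\in X_h$ equals $\Pi_hy$ for some $y\in D(\mathcal A)$ with $\|y\|_{X^\alpha}\le Ch^{-\alpha}\|z\|$ for all $0\le\alpha\le1$.*
3. $\|\mathcal A_h^{-1}(I-P_h)\|\le Ch\|P_h\|$.

**Proof.** Let $I_h$ denote piecewise linear interpolation. For piecewise linear $\chi\in H^1_L$, let $\chi^\flat$ be the discrete velocity with the same nodal values. Then $\|\chi^\flat-\chi\|_{L^2}\le h\|\chi'\|_{L^2}$.

Put $(y_1,y_2)=\mathcal A^{-1}(f_1,f_2)$ and $(z_1,z_2)=\mathcal A_h^{-1}\Pi_h(f_1,f_2)$. Then $y_2=f_1$, $z_2=(I_hf_1)^\flat$ and $y_1''=f_2$. Subtracting the weak formulations, in which the boundary terms agree, gives

$$\int_0^1(z_1-I_hy_1)'\chi'\,dx=\int_0^1f_2\,(\chi-\chi^\flat)\,dx.$$

The first statement follows from the usual interpolation estimates.

For the second, replace the displacement on each cell by a rescaled copy of a fixed smooth step that is constant near the endpoints, keeping the nodal values. Replace the velocity on each cell by a combination of two rescaled fixed bump functions supported inside the cell, keeping its moments of order $0$ and $1$. The resulting $y$ lies in $D(\mathcal A)$ and satisfies

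$$\Pi_hy=z,\qquad\|y\|+h\|\mathcal Ay\|\le C\|z\|.$$

The interpolation inequality gives the bound in $X^\alpha$.

For the third, let $g(s)=(1-B_-(s)/B_-(0))/s$. For $|x|\ge a/2$ we have $|g(ix)|\le4/a$. For $|x|\le a/2$, (5) and (6), applied to $B_-$, give $|B_-'(ix)|\le24/a^2$, and hence $|g(ix)|\le24/a^2$. Lemma 2 now gives $\|g(T)\|\le C$. Since $B_-(T)(I-P_h)=0$,

$$T^{-1}(I-P_h)=g(T)(I-P_h).$$

The statement follows from (13) and the definition of $T$. $\square$

**Theorem 3.** *Fix $0<\xi\le1$, $0<\Gamma<1$ and $0\le\alpha\le1$. For both models and small $h$,*

$$c\,h^\alpha\|P_h\|\le\sup_{\|y\|_{X^\alpha}\le1}\ \sup_{t\ge0}\|y_h(t)-y_h^\Gamma(t)\|\le Ch^\alpha\|P_h\|.\tag{25}$$

*In the following statements, convergence is in $X$, uniformly on bounded time intervals.*

1. *Outside the matched case, $y_h^\Gamma(t)\to e^{t\mathcal A}y$ for every $y\in X$.*
2. *In the matched case, this convergence holds for every $y\in D(\mathcal A)$, and the worst-case error (25) with $\alpha=1$ has exact order $1/\log N$.*
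3. *In the matched case, fix $t\ge0$ with $\alpha+t/t_*<1$. Then $\limsup_{h\to0}\|y_h^\Gamma(t)\|=\infty$ for all $y$ in a dense $G_\delta$ subset of $X^\alpha$.*
4. *If $P_h$ is replaced by the orthogonal projection $Q_h$ onto its range, convergence holds for every $y\in X$, also in the matched case.*

**Proof.** By contractivity, the supremum over $t$ in (25) equals $\|(I-P_h)\Pi_hy\|$. The upper bound for $\alpha=0$ follows from (13). For $y=\mathcal A^{-1}f$, the first part of Lemma 8 gives

$$\|\Pi_hy-\mathcal A_h^{-1}\Pi_hf\|\le Ch\|f\|.$$

Its third part then gives the upper bound for $\alpha=1$, and interpolation covers the other values of $\alpha$. The lower bound follows from its second part and (13).

The Trotter–Kato theorem [10] states that, for contraction semigroups, strong convergence of the resolvents at one common point implies strong convergence of the semigroups on bounded time intervals. By Lemma 8, $y_h(t)\to e^{t\mathcal A}y$ for all $y\in X$.

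Theorems 1 and 2 show that $h\|P_h\|\to0$ in every case. Hence (25) gives convergence of the filtered solutions for $y\in D(\mathcal A)$. Together with (22), this proves the second statement. Outside the matched case the filters are uniformly bounded, so the first statement follows by density.

For the third statement, Lemma 8 and (23) give

$$\|e^{t\mathcal A_h}P_h\Pi_h\|_{X^\alpha\to X}\ge ch^\alpha\|e^{t\mathcal A_h}P_h\|=N^{1-\alpha-t/t_*+o(1)}\to\infty.$$

The Banach–Steinhaus theorem gives the conclusion.

Finally, $\|(I-Q_h)\Pi_hy\|\le\|(I-P_h)\Pi_hy\|\to0$ for $y\in D(\mathcal A)$. Since $\|Q_h\|\le1$, this extends to all $y\in X$. $\square$

## 6. Conclusions

For a fixed gain $0<\xi\le1$ and a fixed $0<\Gamma<1$, the limiting norm of the closed-loop filter depends only on the reflection coefficient at the cutoff. At $\xi=1$, the worst-case energy amplification tends to $1/\Gamma$ for Finite Differences and to $(2/\Gamma-1)^2$ for Finite Elements. Lowering $\Gamma$ to improve the rate $(1-\Gamma)/4$ of [12] thus increases the energy that filtering can add to the initial state.

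For each $0<\xi<1$, Finite Elements have exactly one filtering parameter, $\Gamma=1-\xi^2$, at which deleting the high modes fails to converge for some finite-energy data. Projecting orthogonally onto the same filtered space restores convergence.

The experiments in [12] use $\xi=0.9$, for which the matched value is $\Gamma=0.19$. The rates reported there correspond to $\Gamma\approx0.254$ for FD and $\Gamma\approx0.118$ for FEM. For these parameters, (3) gives filter norms of about $1.95$ and $23.5$. These are limits as $h\to0$, and we make no claim about the mesh $N=30$ used there. Gains $\xi>1$, cutoffs $\Gamma$ that vary with $h$, and higher-order elements are not treated here.
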